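\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\title{The Most Correlation Can Pay: A Tight Bound on the Affiliation Rent for Gaussian Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When advertisers' values move together, a platform can use one bid to price another. Sheng and Guo's \textsc{AffMyerson} does this optimally for affiliated normal and log-normal priors. They call its gain over Myerson's auction on the marginals the \emph{affiliation rent}. We determine how large that rent can be. For every multivariate normal prior with nonnegative correlations, Myerson's auction on the marginals already collects $1/e$ of the first-best welfare. This holds for any means, any number of bidders, and any set of ranked slots or matroid constraint, and it extends to all monotone-hazard-rate marginals joined by such a Gaussian copula. Modeling the correlation can therefore multiply revenue by at most $e$. Two bidders with very negative means approach this factor, and no truthful auction that knows only the marginals guarantees a smaller one. For normal priors with nonnegative means and correlations, the worst factor lies between $2.347$ and $2.42$. For nonnegatively correlated log-normal priors with marginal log-scales at most $\sigma$ it is $\Theta(1+\sigma)$, and we find it exactly when the log-scales are equal. The ceiling comes from the Gaussian dependence: other affiliated priors with normal marginals give a factor linear in the number of bidders.
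\end{abstract}

\section{Introduction}

Suppose two brands bid for a mention in an assistant's answer about tents. One has a large budget. The other is too small to matter as a buyer, but it reads the conversation in the same way, so its bid nearly reveals the large brand's value. A platform that knows this can charge the large brand almost all of that value. A platform that treats values as independent must settle for the monopoly price.

Sheng and Guo~\cite{sg} build an auction, \textsc{AffMyerson}, around this effect. Their baseline is IPV-Myerson, the optimal auction for independent private values~\cite{myerson} run on the marginal distributions. They prove that on a correlated prior in their normal family \textsc{AffMyerson} earns strictly more, and they measure a gain of $9.2\%$ on their main benchmark. They give no upper bound. The market above has one informant and one buyer. A large market has many of each, and IPV-Myerson also miscounts the competition, because it takes correlated bidders for independent chances of a high bid. One might expect these losses to accumulate. We show that on the normal family they do not, and that the two-brand market is the worst case.

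\paragraph{What a ceiling needs, and how we prove one.}
The standard comparison of revenue with welfare serves the highest bidder subject to a reserve~\cite{dry}. It relies on a bidder's chance of being highest rising with its own value. Correlation destroys this. If $s_1=Z$ and $s_2=2Z-1$, the efficient auction serves bidder 1 exactly when $0<Z<1$.

We use a different allocation for each value level $u$. It ranks bidders by the number of standard deviations by which they exceed $u$. When one standardized Gaussian coordinate rises by one unit, the conditional law of any other shifts by at most one unit, so under this ranking the chance of winning is monotone again. These allocations appear only in the analysis. Together with a linkage inequality, they reduce the $n$-bidder problem to an inequality between two tail probabilities of a single bidder.

\paragraph{Contributions.}
The upper bounds below assume a Gaussian copula with nonnegative correlations, which covers both families of~\cite{sg}.
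\begin{enumerate}
\item \textbf{A ceiling of $e$.} With normal, or more generally monotone-hazard-rate (MHR), marginals, IPV-Myerson earns at least $1/e$ of the first-best welfare, for one slot, ranked slots, or any matroid (Theorem~\ref{thm:cap}).
\item \textbf{A matching lower bound.} On the normal family of~\cite{sg}, the supremum of the affiliation rent is exactly $e-1\approx171.8\%$ of the baseline's revenue. No truthful auction built from the marginals has a better worst-case ratio than IPV-Myerson (Theorem~\ref{thm:tight}, Corollary~\ref{cor:exact}).
\item \textbf{Nearly tight bounds for nonnegative means.} The factor $e$ is approached only with negative means. For normal marginals with nonnegative means, the worst factor is between $2.347$ and $2.42$. For one slot and means of at least three standard deviations, it is between about $1.72$ and $1.76$ (Theorems~\ref{thm:nonneg} and~\ref{thm:conc}, Table~\ref{tab}).
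\item \textbf{The log-normal family.} The worst factor is $\Theta(1+\sigma)$, where $\sigma$ bounds the marginal log-scales. When all log-scales equal $\sigma$, it is the ratio of welfare to revenue for a single bidder (Theorems~\ref{thm:logn} and~\ref{thm:tight}).
\item \textbf{Where the ceiling ends.} The rent is unbounded if the Gaussian copula is replaced by general affiliation, or if winners can be complements (Propositions~\ref{prop:aff} and~\ref{prop:teams}).
\end{enumerate}

\section{Related Work}

\paragraph{Revenue against welfare.}
For independent MHR values, Dhangwatnotai, Roughgarden and Yan~\cite{dry} show that VCG with monopoly reserves earns $1/e$ of the welfare in every downward-closed environment. Cole and Rao~\cite{colerao} extend this to the factor $\alpha^{1/(1-\alpha)}$ for $\alpha$-strongly regular values. The closest result for correlated values is Li's~\cite{li}, which obtains the factor $e$ in matroids under a conditional hazard-rate condition. Its reserves are computed from each bidder's distribution given the rivals' reports, as are the prices of lookahead auctions~\cite{ronen,cfk} and of the optimal auction of Roughgarden and Talgam-Cohen~\cite{rtc}. Those auctions use the correlation, so their guarantees do not bound the cost of ignoring it. We obtain the independent-case constants with no knowledge of the correlations.

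\paragraph{Auctions that know only the marginals.}
Bei, Gravin, Lu and Tang~\cite{bei} approximate the best revenue that can be guaranteed against the worst joint distribution with given marginals. Gravin and Wang~\cite{gw} compare Myerson's auction under limited independence with its own revenue under full independence. They show a loss linear in the number of bidders for pairwise independent regular values. Our benchmark is the first-best welfare of the true correlated prior. We know of no earlier constant bound for IPV-Myerson against this benchmark, or against the true optimum, on the family of~\cite{sg}.

\paragraph{Borrowed tools.}
Lemma~\ref{lem:link} is a form of Milgrom and Weber's linkage principle~\cite{mw}. For one slot, the monotonicity in Lemma~\ref{lem:shift} is the observation used by Ylvisaker~\cite{ylv} and by Chernozhukov, Chetverikov and Kato~\cite{cck} to study the density of a Gaussian maximum. Nazarov's bound on the Gaussian perimeter of convex sets~\cite{naz} rests on a related argument. Our step is to apply that observation separately at each value level, as an allocation rule, to compare welfare with virtual welfare. The negligible bidder who reveals a rival's value is a standard device in examples with correlated values.

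\section{Model and Preliminaries}

We write $\phi$, $\Phi$ and $\Pb=1-\Phi$ for the standard normal density, distribution function and tail. The Mills ratio is $R=\Pb/\phi$, and $H=1/R$ is the normal hazard rate. We use the identities $R'(z)=zR(z)-1<0$ and $H'(z)=H(z)(H(z)-z)$, and the facts that $H$ is convex and $0<H'<1$~\cite{sampford}.

\subsection{Environment}

There are $n$ bidders with private values $s_1,\dots,s_n$. Supply is described by a nondecreasing submodular function $f$ on sets of bidders, with $f(\emptyset)=0$. An allocation $x\ge0$ is feasible if $\sum_{i\in S}x_i\le f(S)$ for every $S$. One slot, the setting of~\cite{sg}, is $f(S)=\min\{1,|S|\}$. Ranked slots with click rates $\gamma_1\ge\gamma_2\ge\dots\ge0$ give $f(S)=\gamma_1+\dots+\gamma_{|S|}$, and a matroid gives its rank function.

The \emph{greedy allocation} for scores $a_1,\dots,a_n$ orders the bidders by decreasing score, with ties broken by index. It sets $x_i=f(B_i\cup\{i\})-f(B_i)$, where $B_i$ is the set ranked ahead of $i$. This allocation is feasible~\cite{edmonds}, and it gives each initial segment $S$ of the order a total of $f(S)$. By submodularity, $x_i$ cannot fall when $B_i$ shrinks. Integrating over levels gives
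\begin{equation}\label{eq:greedy}
\sum_i x_ia_i^+=\int_0^\infty f(\{i:a_i>u\})\,du=\max_{x'\text{ feasible}}\sum_i x_i'a_i .
\end{equation}

\subsection{The Prior}

\begin{assumption}[Gaussian copula with nonnegative correlations]\label{as}
The values are $s_i=h_i(Z_i)$, where $Z$ is a centered Gaussian vector with unit variances and correlations $\rho_{ij}\ge0$. Each $h_i$ has a continuous positive derivative, and $\E s_i^+<\infty$. The \emph{marginal virtual value}
\[
y_i(z)=h_i(z)-h_i'(z)R(z)
\]
has a nondecreasing positive part.
\end{assumption}

Here $y_i$ is Myerson's virtual value, the value minus its inverse hazard rate, written in the coordinate $z$. We also write $y_i$ for the random variable $y_i(Z_i)$. A marginal is \emph{$\alpha$-strongly regular}, for $0<\alpha\le1$, if $y_i-\alpha h_i$ is nondecreasing. The case $\alpha=1$ is MHR.

A \emph{normal} marginal has $h_i(z)=\mu_i+\sigma_iz$ and $y_i=h_i-\sigma_iR$, so it is MHR. A \emph{log-normal} marginal has $h_i(z)=e^{\mu_i+\sigma_iz}$ and $y_i=h_i\cdot(1-\sigma_iR)$. Throughout, $\sigma_i$ is a marginal scale and not a conditional one. The two families of~\cite{sg} require the precision matrix of the values, or of their logarithms, to be an M-matrix: positive definite with nonpositive off-diagonal entries. The inverse of such a matrix is entrywise nonnegative, so both families satisfy Assumption~\ref{as}.

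\subsection{One Bidder}

A \emph{reference shape} is a function $h(z)=k+z$ with $k\in\R$, or $h(z)=e^{\sigma z}$ with $\sigma>0$. Let $y=h-h'R$, let $r$ be its unique zero, and let $G\sim\N(0,1)$. Since $(h\Pb)'=-y\phi$,
\begin{equation}\label{eq:one}
\E[y(G);G>t]=h(t)\Pb(t).
\end{equation}
The best posted price therefore earns $M=h(r)\Pb(r)=\E\,y(G)^+$. Our bounds use the two constants
\[
\Lambda(h)=\frac{\E\,h(G)^+}{M},\qquad
\Gamma(h)=\ln\frac1{\Pb(r)}+\frac{\E[h(G);G>r]}{M}.
\]

\section{The IPV-Myerson Mechanism}

IPV-Myerson computes the greedy allocation for the scores $y_i^+$ and serves only bidders with $y_i>0$. Its allocation $x_i(Z)$ is nondecreasing in $Z_i$ and nonincreasing in every other coordinate. It charges
\begin{equation}\label{eq:pay}
p_i=s_ix_i(Z)-\int_{-\infty}^{Z_i}x_i(t,Z_{-i})\,h_i'(t)\,dt,
\end{equation}
which for one slot is the winner's threshold bid. The mechanism depends only on the marginals. It is \emph{truthful}, by which we mean dominant-strategy incentive compatible and ex-post individually rational, with nonnegative payments.

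Let $\Rev$ be its expected revenue under the true joint prior, and let $\OPT$ be the supremum of expected revenue over truthful auctions. For one slot and either family of~\cite{sg}, \textsc{AffMyerson} attains $\OPT$ \cite[Theorems 5.5 and 5.9]{sg}. The affiliation rent, relative to the baseline, is $\OPT/\Rev-1$. By~\eqref{eq:greedy}, the first-best welfare and the virtual welfare of IPV-Myerson are
\[
W=\int_0^\infty\E f(\{i:s_i>u\})\,du,\qquad V=\int_0^\infty\E f(\{i:y_i>u\})\,du .
\]
Individual rationality gives $\Rev\le\OPT\le W$.

\section{Theoretical Analysis}

We prove two lemmas, combine them into a reduction to one bidder, and then apply the reduction to each family. Assumption~\ref{as} holds throughout this section. Both lemmas use the decomposition
\begin{equation}\label{eq:reg}
Z_j=\rho_{ij}Z_i+\xi_j\qquad(j\ne i),
\end{equation}
in which the vector $\xi$ is independent of $Z_i$. The first needs $\rho_{ij}\ge0$, and the second needs only $\rho_{ij}\le1$.

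\subsection{Linkage and Standardized Ranking}

\begin{lemma}[Linkage]\label{lem:link}
$\Rev\ge V$.
\end{lemma}
\begin{proof}
By~\eqref{eq:reg}, $\E[x_i(t,Z_{-i})\mid Z_i=z]$ is nonincreasing in $z$ for each fixed $t$. The integral in~\eqref{eq:pay} therefore has expectation
\[
\int h_i'(t)\,\E[x_i(t,Z_{-i});Z_i>t]\,dt
\le\int h_i'(t)\,\Pb(t)\,\E[x_i(t,Z_{-i})\mid Z_i=t]\,dt .
\]
The right side equals $\E[x_ih_i'(Z_i)R(Z_i)]$. It is finite because $h_i'R<h_i$ wherever $x_i>0$. Hence $\E p_i\ge\E[x_iy_i]$. Sum over $i$ and apply~\eqref{eq:greedy}.
\end{proof}

\begin{lemma}[Standardized ranking]\label{lem:shift}
Fix $c\in[-\infty,\infty]^n$, and let $x$ be the greedy allocation for the scores $Z_i-c_i$. Then $q_i(z)=\E[x_i\mid Z_i=z]$ is nondecreasing. The weights $m_i=\E[x_i;Z_i>c_i]$ sum to $\E f(\{i:Z_i>c_i\})$, and for every $d\in[-\infty,\infty]^n$,
\[
\E f(\{i:Z_i>d_i\})\ge\sum_{i:\,c_i<\infty}m_i\min\Bigl\{1,\frac{\Pb(d_i)}{\Pb(c_i)}\Bigr\}.
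\]
\end{lemma}
\begin{proof}
Fix $\xi$ in~\eqref{eq:reg} and set $Z_i=z$. If $c_i$ and $c_j$ are finite, the score of $i$ minus the score of $j$ is $(1-\rho_{ij})z-\xi_j-c_i+c_j$, which is nondecreasing in $z$. If either is infinite, their order does not depend on $z$. So $B_i$ can only shrink as $z$ grows, and $x_i$ is nondecreasing in $z$. Averaging over $\xi$ gives the first claim.

The set $\{i:Z_i>c_i\}$ is an initial segment of the order, which gives the sum of the weights. Finally, feasibility gives
\[
\E f(\{i:Z_i>d_i\})\ge\sum_i\E[q_i(Z_i);Z_i>d_i].
\]
If $d_i\le c_i$, the $i$th term is at least $m_i$. If $d_i>c_i$, it is at least $m_i\Pb(d_i)/\Pb(c_i)$, because $\E[q_i(Z_i)\mid Z_i>t]$ is nondecreasing in $t$.
\end{proof}

For one slot, the lemma says that if each of several Gaussian half-spaces is translated so that it keeps a fraction $\lambda$ of its probability, then their union keeps at least the fraction $\lambda$ of its own.

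\begin{proposition}[Reduction to one bidder]\label{prop:red}
Suppose a probability distribution $\pi$ on $(0,\infty)$ and a number $\beta$ satisfy
\begin{equation}\label{eq:red}
\int\kappa\,\min\Bigl\{1,\frac{\Pr(y_i>\kappa u)}{\Pr(s_i>u)}\Bigr\}\,\pi(d\kappa)\ge\beta
\end{equation}
for every $i$ and every $u>0$ with $\Pr(s_i>u)>0$. Then $\Rev\ge\beta W$.
\end{proposition}
\begin{proof}
For $u,\kappa>0$, write $\{s_i>u\}=\{Z_i>c_i\}$ and $\{y_i>\kappa u\}=\{Z_i>d_i\}$. Let $m_i(u)$ be the weights of Lemma~\ref{lem:shift}. They do not depend on $\kappa$, and $\int_0^\infty\sum_im_i(u)\,du=W$. For each $\kappa$,
\[
V=\kappa\int_0^\infty\E f(\{i:y_i>\kappa u\})\,du
\ge\int_0^\infty\sum_im_i(u)\,\kappa\min\Bigl\{1,\frac{\Pr(y_i>\kappa u)}{\Pr(s_i>u)}\Bigr\}du,
\]
where terms with $m_i(u)=0$ are omitted. Average over $\kappa$ and apply Lemma~\ref{lem:link}.
\end{proof}

\subsection{The Ceiling}

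\begin{lemma}[One-bidder tails]\label{lem:tail}
Let $u>0$ and $0<\alpha\le1$. If $y_i-\alpha h_i$ is nondecreasing on $\{z:h_i(z)>u\}$, then $\Pr(y_i>u)\ge\alpha^{1/(1-\alpha)}\Pr(s_i>u)$. At $\alpha=1$ the constant is read as $1/e$.
\end{lemma}
This is a hazard-rate estimate of the kind used in~\cite{dry,colerao} (proof: Appendix~S1).

\begin{theorem}[Ceiling on the rent]\label{thm:cap}
Under Assumption~\ref{as}, if all marginals are $\alpha$-strongly regular, then $\Rev\ge\alpha^{1/(1-\alpha)}W$ for every $n$ and $f$. In particular, every multivariate normal prior with nonnegative correlations satisfies
\[
\OPT\le W\le e\cdot\Rev .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:tail}, condition~\eqref{eq:red} holds with $\pi$ concentrated at $\kappa=1$ and $\beta=\alpha^{1/(1-\alpha)}$.
\end{proof}

Because the benchmark is $W$, the ceiling also binds mechanisms that are individually rational only in expectation. Full surplus extraction in the manner of Cr\'emer and McLean~\cite{cm} would not exceed it.

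\subsection{Nonnegative Means and Concentrated Values}

The network of~\cite{sg} outputs positive means. For such priors, choosing $\kappa$ slightly below one improves the constant.

\begin{theorem}[Nonnegative means]\label{thm:nonneg}
Under Assumption~\ref{as}, if all marginals are normal with $\mu_i\ge0$, then for every $n$ and $f$,
\[
W\le\tfrac{26}{25}\,e^{27/32}\,\Rev\le2.42\,\Rev .
\]
\end{theorem}
Proof: Appendix~S2.

When values are concentrated, a different use of Lemma~\ref{lem:shift} does better. It shows that IPV-Myerson earns at least as much as any single posted price, even one tuned to the joint prior.

\begin{theorem}[Concentrated values]\label{thm:conc}
Let there be one slot, and let Assumption~\ref{as} hold. Suppose all marginals are normal with $\mu_i\ge k\sigma_i$ and put $h(z)=k+z$, or all are log-normal with $\sigma_i\le\sigma$ and put $h(z)=e^{\sigma z}$. Then $W\le\Gamma(h)\,\Rev$. Moreover, if $r<0$, then
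\[
\Gamma(h)-1\le(1+r^{-2})\bigl(\Lambda(h)-1\bigr).
\]
\end{theorem}
The proof is in Appendix~S3. Theorem~\ref{thm:tight} shows that rents arbitrarily close to $\Lambda(h)-1$ occur. Since $r\to-\infty$ as $k\to\infty$ or $\sigma\to0$, the bound on the rent is asymptotically exact in both limits.

\subsection{Log-Normal Values}

\begin{theorem}[The log-normal family]\label{thm:logn}
Let Assumption~\ref{as} hold with log-normal marginals, for any $n$ and $f$, and put $h(z)=e^{\sigma z}$.
\begin{enumerate}
\item[(i)] If every $\sigma_i=\sigma$, then $W\le\Lambda(h)\,\Rev$, and $\Lambda(h)=\sigma/\phi(\sigma-r)\ge\sqrt{2\pi}\,\sigma$.
\item[(ii)] If every $\sigma_i\le\sigma$, then $W\le C(1+\sigma)\,\Rev$ for an absolute constant $C$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~S4. Neither part restricts the $\mu_i$ or needs the virtual value to be monotone where it is negative.

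\section{Extremal Markets}

We now give markets that approach the bounds, and then two markets outside our model in which no ceiling holds. The proofs are in Appendices~S5 and~S6.

\subsection{One Buyer and an Informant}

\begin{theorem}[Lower bounds]\label{thm:tight}
Let there be one slot. Fix a reference shape $h$ and $\varepsilon>0$. Let $\mathcal P_h$ be the set of priors, in the corresponding M-matrix family of~\cite{sg}, whose marginals are positive multiples of $h(G)$.
\begin{enumerate}
\item[(i)] Some two-bidder prior in $\mathcal P_h$ has $\OPT\ge(\Lambda(h)-\varepsilon)\Rev$.
\item[(ii)] There is a finite set of priors in $\mathcal P_h$, all with the same marginals, with the following property. For every truthful auction, on one of these priors $\OPT$ is at least $\Lambda(h)-\varepsilon$ times that auction's revenue.
\item[(iii)] For $h(z)=k+z$, $\Lambda(h)\to e$ as $k\to-\infty$.
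\end{enumerate}
The priors in (i) and (ii) have a single common factor.
\end{theorem}

Combining this with Theorem~\ref{thm:cap} settles the normal family.

\begin{corollary}[The exact worst case]\label{cor:exact}
For one slot and normal M-matrix priors with arbitrary means, the supremum of the revenue of \textsc{AffMyerson} divided by that of IPV-Myerson is $e$. No truthful auction chosen from the marginals alone guarantees more than $\OPT/e$ on this whole family.
\end{corollary}

For log-normal values, the informant makes the conditional log-scale $\sigma\sqrt{1-\rho^2}$ as small as we like, while the factor stays near $\Lambda(h)\ge\sqrt{2\pi}\sigma$. The regularity threshold $\sigma^\star=1.5176$ of~\cite{sg}, which constrains the conditional scale, therefore puts no ceiling on the rent.

\begin{table}[t]\centering
\caption{The supremum of $\OPT/\Rev$ over one-slot M-matrix priors with any number of bidders. Lower bounds come from Theorem~\ref{thm:tight}. Decimals are rounded values of the closed forms.}\label{tab}
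\begin{tabular}{@{}lrccl@{}}\toprule
Marginals & $r$ & Lower bound & Upper bound & Upper bound from\\\midrule
Normal, any means & & $e$ & $e$ & Theorem~\ref{thm:cap}\\
Normal, $\mu_i\ge0$ & $0.752$ & $2.35$ & $2.42$ & Theorem~\ref{thm:nonneg}\\
Normal, $\mu_i\ge3\sigma_i$ & $-0.665$ & $1.72$ & $1.76$ & Theorem~\ref{thm:conc}\\
Normal, $\mu_i\ge5\sigma_i$ & $-1.089$ & $1.48$ & $1.49$ & Theorem~\ref{thm:conc}\\
Log-normal, $\sigma_i\le0.25$ & $-1.106$ & $1.57$ & $1.58$ & Theorem~\ref{thm:conc}\\
Log-normal, $\sigma_i\le0.5$ & $-0.518$ & $2.10$ & $2.14$ & Theorem~\ref{thm:conc}\\
Log-normal, $\sigma_i\le1$ & $0.303$ & $3.20$ & $3.39$ & Theorem~\ref{thm:conc}\\
Log-normal, $\sigma_i=\sigma$ & $R^{-1}(1/\sigma)$ & $\sigma/\phi(\sigma-r)$ & $\sigma/\phi(\sigma-r)$ & Theorem~\ref{thm:logn}\\\bottomrule
\end{tabular}
\end{table}

\subsection{Where the Ceiling Fails}

A prior is \emph{affiliated} if its density $g$ satisfies $g(s\vee s')\,g(s\wedge s')\ge g(s)\,g(s')$. This property alone does not limit the rent, even when the marginals are normal.

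\begin{proposition}[Affiliation is not enough]\label{prop:aff}
For one slot and every $n$, some affiliated prior with identical normal marginals has $\OPT\ge(n/22)\,\Rev$.
\end{proposition}

In this market the bidders clear the monopoly reserve together, but they clear half of it one at a time. Lemma~\ref{lem:shift} rules out that pattern for a Gaussian copula.

With independent MHR values, the factor $e$ holds in every downward-closed environment~\cite{dry}. With correlated normal values it does not. In the next statement, IPV-Myerson serves a feasible set of largest total marginal virtual value and charges threshold payments.

\begin{proposition}[Complements]\label{prop:teams}
Let the bidders be divided into teams, and call a set feasible if it lies inside one team. Over such environments and M-matrix normal priors with $\N(0,1)$ marginals, $\OPT/\Rev$ is unbounded.
\end{proposition}

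\section{Scope and Limitations}

On the normal family of~\cite{sg}, knowing the correlation is worth a factor of at most $e$, and that constant cannot be lowered. Four limitations remain. (i) For a fixed bound $\mu_i\ge k\sigma_i$, and for unequal log-scales, our upper and lower bounds do not meet. We do not know whether $\Lambda(h)$ is the exact answer there. (ii) Lemma~\ref{lem:link} needs nonnegative correlations. The inequality $V\ge W/e$ holds for every multivariate normal, but we have not proved the revenue bound in that generality. (iii) IPV-Myerson is given the true marginals. (iv) The extremal markets use correlations near one and very unequal bidders. They belong to the mathematical family of~\cite{sg}, without the numerical margins of its implementation, and they do not predict the rent in a typical market.

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\noindent{\Large\bfseries Supplementary Material}

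\section{One-bidder tails (Lemma~\ref{lem:tail})}

Let $\varphi(t)=y_i(h_i^{-1}(t))$ be the virtual value as a function of the value. The hazard rate of $s_i$ at $t$ is $1/(t-\varphi(t))$. Let $I$ be the set of $t>u$ in the range of $h_i$ with $\varphi(t)\le u$. If $I$ is empty, then $s_i>u$ implies $y_i>u$, and we are done.

Otherwise $I$ is an initial interval of the values above $u$. Let $b=\sup I$. For $t<t'$ in $I$ we have $\varphi(t)\le u-\alpha(t'-t)$. Letting $t'\uparrow b$ shows that $b$ is finite and that
\[
t-\varphi(t)\ge(t-u)+\alpha(b-t)\qquad(t\in I).
\]
Integrating the hazard rate over $I$,
\[
\frac{\Pr(y_i>u)}{\Pr(s_i>u)}=\exp\Bigl(-\int_I\frac{dt}{t-\varphi(t)}\Bigr)
\ge\exp\Bigl(-\int_u^b\frac{dt}{(t-u)+\alpha(b-t)}\Bigr).
\]
The last integral equals $\ln(1/\alpha)/(1-\alpha)$ for $\alpha<1$, and $1$ for $\alpha=1$. \qed

\section{Nonnegative means (Theorem~\ref{thm:nonneg})}

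Take $\kappa=25/26$. By Proposition~\ref{prop:red}, it suffices to show that $\Pr(y_i>\kappa u)\ge e^{-27/32}\Pr(s_i>u)$ for all $u>0$.

Put $c=(u-\mu_i)/\sigma_i$. Let $g=\kappa c$ if $c\ge0$, and $g=c$ if $c<0$. Because $\mu_i\ge0$ and $u>0$, in both cases $(\kappa u-\mu_i)/\sigma_i\le g$. Let $z$ solve $z-R(z)=g$. Then $\Pr(y_i>\kappa u)\ge\Pb(z)$, so we must show that
\[
D:=\ln\frac{\Pb(c)}{\Pb(z)}=\int_g^zH-\int_g^cH\le\frac{27}{32}.
\]

\paragraph{Using convexity of the hazard rate.}
Set $x=H(g)/H(z)$ and $w=1-gR(g)>0$, so that $H'(g)=wH(g)^2$. Note that $z-g=1/H(z)$. The chord bound for $H$ on $[g,z]$ gives
\[
\int_g^zH\le\frac{1+x}2 .
\]
The tangent bound $H(z)\ge H(g)+H'(g)/H(z)$, divided by $H(z)$, gives
\begin{equation}\label{eq:xw}
x+wx^2\le1 .
\end{equation}

\paragraph{The case $c<0$.}
Here $w>1$, so~\eqref{eq:xw} gives $x<(\sqrt5-1)/2<11/16$. Thus $D\le(1+x)/2\le27/32$.

\paragraph{The case $c\ge0$.}
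Here $0<w\le1$ and $c-g=g/25$. Differentiating $H'(t)=H(t)(H(t)-t)$ gives
\[
0\le H''(g)=H(g)\bigl[H(g)^2w(1+w)-1\bigr].
\]
Since $gH(g)=(1-w)H(g)^2$, it follows that
\[
\int_g^cH\ge\frac{gH(g)}{25}\ge\frac{1-w}{25w(1+w)} .
\]
Inserting $x^2\ge\frac32x-\frac9{16}$ in~\eqref{eq:xw} gives $x\le(16+9w)/(16+24w)$. Therefore
\[
D-\frac{27}{32}\le\frac{5(2-3w)}{32(2+3w)}-\frac{1-w}{25w(1+w)} .
\]
For $w\ge2/3$ the right side is nonpositive. For $0<w<2/3$, clearing denominators shows that it is nonpositive exactly when
\[
375w^3+29w^2-218w+64\ge0 .
\]
This cubic is convex for $w\ge0$. Its tangent at $w=2/5$ is $11.36-14.8w$, which is positive on $[0,2/3]$. \qed

\section{Concentrated values (Theorem~\ref{thm:conc})}

Let $X=\max_is_i$, and let $A=\sup_{p>0}p\Pr(X>p)$ be the revenue of the best single posted price.

\paragraph{Step 1: $\Rev\ge A$.}
Fix $p>0$ and apply Lemma~\ref{lem:shift} with $c_i=h_i^{-1}(p)$. Up to a null set, the bounded nondecreasing function $q_i(z)\1\{z>c_i\}$ is a nonnegative mixture of the functions $\1\{z>t\}$ with $t\ge c_i$. For each such $t$, identity~\eqref{eq:one} applied to $h_i$ gives $\E[y_i;Z_i>t]=h_i(t)\Pb(t)\ge p\,\Pb(t)$. Hence $\E[x_iy_i;Z_i>c_i]\ge p\,m_i$. The allocation $x_i\1\{Z_i>c_i\}$ is feasible, so Lemma~\ref{lem:link} and~\eqref{eq:greedy} give
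\[
\Rev\ge V\ge p\sum_im_i=p\Pr(X>p).
\]

\paragraph{Step 2: the quantiles of $X$.}
Let $\chi(z)$ be the smallest $u$ with $\Pr(X\le u)\ge\Phi(z)$. The variable $X$ has no atoms, so $\Pr(X>\chi(z))=\Pb(z)$, and $X$ has the law of $\chi(G)$. The definition of $A$ gives
\begin{equation}\label{eq:low}
\chi(z)^+\le A/\Pb(z).
\end{equation}
Above $r$ we need a better bound. Put $u=\chi(r)$ and $c_i=h_i^{-1}(u)$. The event $\{Z_i\le c_i\text{ for all }i\}$ has probability $\Phi(r)$. Hence every $c_i\ge r$, and $u\ge h_i(r)>0$.

The Gaussian isoperimetric inequality of Borell and Sudakov--Tsirelson~\cite{borell} states that if a set has standard Gaussian measure $\Phi(r)$, then its Euclidean $t$-neighborhood has measure at least $\Phi(r+t)$ for $t\ge0$. Each $Z_i$ is the inner product of a unit vector with a common standard Gaussian vector. Therefore
\[
\Pr(Z_i\le c_i+t\text{ for all }i)\ge\Phi(r+t).
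\]
Also $h_i(c_i+t)/h_i(c_i)\le h(r+t)/h(r)$. In the normal case this reads $1+t/(\mu_i/\sigma_i+c_i)\le1+t/(k+r)$, where $k+r=R(r)>0$. In the log-normal case it reads $e^{\sigma_it}\le e^{\sigma t}$. Using~\eqref{eq:low} at $r$,
\begin{equation}\label{eq:high}
\chi(r+t)\le u\,\frac{h(r+t)}{h(r)}\le\frac AM\,h(r+t).
\end{equation}
Apply~\eqref{eq:low} below $r$ and~\eqref{eq:high} above it:
\[
W=\E\chi(G)^+\le A\int_{-\infty}^rH+\frac AM\,\E[h(G);G>r]=A\,\Gamma(h).
\]

\paragraph{Step 3: comparing the constants.}
Let $r<0$. From the definitions, $\Gamma-\Lambda\le\ln(1/\Pb(r))\le\Phi(r)/\Pb(r)$. Convexity of $h$ and the identity $h(r)=h'(r)R(r)$ give
\[
\Lambda-1\ge\frac{\E[h(G)-h(r);G>r]}{h(r)\Pb(r)}\ge\frac{\E(G-r)^+}{R(r)\Pb(r)}\ge\frac{|r|}{R(r)\Pb(r)} .
\]
Thus $(\Gamma-\Lambda)/(\Lambda-1)\le\Phi(r)R(r)/|r|\le R(|r|)/|r|\le r^{-2}$. \qed

\section{The log-normal family (Theorem~\ref{thm:logn})}

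\paragraph{Part (i).}
Ranking by value is the same as ranking by $Z_i+\mu_i/\sigma$. Lemma~\ref{lem:shift} with $c_i=-\mu_i/\sigma$ therefore gives $W=\sum_i\E[q_i(Z_i)s_i]$, with every $q_i$ nondecreasing. The ratio $y_i^+/s_i=(1-\sigma R(Z_i))^+$ is also nondecreasing in $Z_i$. Two nondecreasing functions of one variable are nonnegatively correlated under any probability measure. Using the measure with density proportional to $h_i\phi$,
\[
\E[q_i(Z_i)y_i^+]\ge\E[q_i(Z_i)s_i]\,\frac{\E y_i^+}{\E s_i}=\frac{\E[q_i(Z_i)s_i]}{\Lambda(h)} .
\]
By~\eqref{eq:greedy} the left sides sum to at most $V$, and $V\le\Rev$. Finally, $R(r)=1/\sigma$ gives $M=e^{\sigma r}\phi(r)/\sigma=e^{\sigma^2/2}\phi(\sigma-r)/\sigma$, which is the stated formula for $\Lambda(h)$.

\paragraph{Part (ii).}
Let $\theta=1/(1+\sigma)$. Let $\pi$ have mass $1/2$ at $\kappa=1$ and density $\frac12\theta\kappa^{-1-\theta}$ on $(1,\infty)$. We verify~\eqref{eq:red} with $\beta=\theta/(3e^9)$, making no attempt to optimize the constant. Since $\kappa\ge1$ and $y_i<s_i$, the minimum in~\eqref{eq:red} is always its second argument.

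Fix a bidder and drop its index. After rescaling, $s=e^{\tau Z}$ with $\tau\le\sigma$, and $u=e^{\tau c}$. Put $z_0=\tau+1$ and $\alpha=1/(1+\tau)\ge\theta$. For $z\ge z_0$, the bound $R(z)<1/z$ gives
\[
\frac{y'(z)}{\tau e^{\tau z}}=2-(z+\tau)R(z)\ge1-\frac\tau z\ge\alpha .
\]
Also $\alpha^{1/(1-\alpha)}\ge\alpha/e$, because $\alpha\ln(1/\alpha)\le1-\alpha$. Lemma~\ref{lem:tail} then gives
\begin{equation}\label{eq:ln}
\Pr(y>e^{\tau z})\ge\frac\alpha e\,\Pb(z)\qquad(z\ge z_0).
\end{equation}

If $c\ge z_0$, the atom of $\pi$ contributes at least $\theta/(2e)\ge\beta$. If $c<z_0$ and $\tau<2$, it contributes at least $\frac12\Pr(y>e^{\tau z_0})\ge\theta\,\Pb(3)/(2e)\ge\beta$.

Suppose finally that $c<z_0$ and $\tau\ge2$. Put $\tau'=(1-\theta)\tau\ge\tau-1\ge1$ and substitute $\kappa=e^{\tau(z-c)}$. By~\eqref{eq:ln}, the continuous part of $\pi$ contributes at least
\[
\frac{\theta\alpha\tau}{2e}\int_{z_0}^{z_0+1}e^{\tau'(z-c)}\frac{\Pb(z)}{\Pb(c)}\,dz
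=\frac{\theta\alpha\tau}{2e}\int_{z_0}^{z_0+1}\exp\Bigl(\int_c^z(\tau'-H(t))\,dt\Bigr)dz .
\]
Since $H(0)<1$ and $0<H'<1$, we have $H(t)\le1+t^+$, and so $H(t)-\tau'\le(t+2-\tau)^+$. For $z\le\tau+2$ the inner integral is therefore at least $-8$. As $\alpha\tau\ge2/3$, the contribution is at least $\beta$. Proposition~\ref{prop:red} gives the claim with $C=3e^9$. \qed

\section{The lower bounds (Theorem~\ref{thm:tight})}

\paragraph{The priors.}
Let $Z_2,\dots,Z_n,G$ be independent standard normals, and fix $\rho\in(0,1)$ and $\delta>0$. For $J\in\{2,\dots,n\}$, the prior $P_J$ has
\[
Z_1=\rho Z_J+\sqrt{1-\rho^2}\,G,\qquad s_1=h(Z_1),\qquad s_j=\delta h(Z_j)\quad(j\ge2).
\]
The marginals do not depend on $J$. The covariance of $Z$ is a positive diagonal matrix plus $vv^\top$, where $v_1=v_J=\sqrt\rho$ and the other entries of $v$ vanish. The only nonzero off-diagonal entries of its inverse equal $-\rho/(1-\rho^2)$. Positive rescaling of coordinates preserves both properties, so $P_J$ is a one-factor prior in $\mathcal P_h$.

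Under $P_J$, an auction can recover $Z_J$ from the bid of $J$, never serve bidders $2,\dots,n$, and offer bidder 1 the price $h(Z_J-\eta)^+$ for some $\eta>0$. This is truthful and earns
\[
\E[h(Z_J-\eta)^+;Z_1>Z_J-\eta].
\]
Let $\rho\to1$ and then $\eta\to0$. By dominated convergence the revenue tends to $\E h(G)^+$. So for any $\varepsilon'>0$ we can fix $\rho$ such that
\begin{equation}\label{eq:opt}
\OPT(P_J)\ge\E h(G)^+-\varepsilon'\qquad\text{for all }n,J,\delta .
\end{equation}

\paragraph{Part (i).}
Take $n=2$ and let $\delta\to0$. In IPV-Myerson, bidder 2 pays at most $\delta\,\E h(G)^+$ in expectation. Its virtual value $\delta y(Z_2)$ tends to zero, so bidder 1's threshold bid tends to $h(r)$. Bidder 1 pays at most $s_1^+$, and dominated convergence gives $\Rev\to M$. Combine this with~\eqref{eq:opt} for small $\varepsilon'$.

\paragraph{Part (ii).}
Draw $J$ uniformly. It is independent of $Z_{-1}=(Z_2,\dots,Z_n)$, so the conditional tail of $s_1$ given $Z_{-1}$ is
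\[
T_n(p)=\frac1{n-1}\sum_{j=2}^n\Pr\bigl(h(\rho Z_j+\sqrt{1-\rho^2}\,G)>p\bigm|Z_j\bigr).
\]
By the law of large numbers, $T_n(p)\to T(p)=\Pr(h(G)>p)$ almost surely for each $p$. These are tail functions and $T$ is continuous, so $\|T_n-T\|_\infty\to0$ almost surely.

With the other bids fixed, a truthful auction is a truthful mechanism for the single buyer 1. Such a mechanism earns no more than the best posted price~\cite{myerson}. For every $L>0$, that revenue is
\[
\sup_{p\ge0}pT_n(p)\le M+L\|T_n-T\|_\infty+\E[s_1\1\{s_1>L\}\mid Z_{-1}].
\]
Choose $L$, and then $n$, so that the right side has expectation at most $M+\varepsilon'$. Then choose $\delta$ so that $\delta(n-1)\E h(G)^+\le\varepsilon'$, which bounds the other bidders' expected payments. None of these choices depends on the auction. Averaged over $J$, every truthful auction earns at most $M+2\varepsilon'$, so it earns at most that on some $P_J$. Combine this with~\eqref{eq:opt}.

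\paragraph{Part (iii).}
Let $k=-K<0$ and $s=h(G)$. For $t\ge0$,
\[
\Pr(Ks>t\mid s>0)=\exp\Bigl(-\int_K^{K+t/K}H\Bigr).
\]
Since $z<H(z)\le z+1$ for $z>0$, this is at most $e^{-t}$ and tends to $e^{-t}$ as $K\to\infty$. Hence $K\,\E s^+/\Pb(K)\to1$, while $KM/\Pb(K)\le\sup_tte^{-t}=1/e$. So $\liminf\Lambda(h)\ge e$. Theorem~\ref{thm:cap} with one bidder gives $\Lambda(h)\le e$. \qed

\section{Markets without a ceiling}

\paragraph{Proof of Proposition~\ref{prop:aff}.}
Let $s\sim\N(-K,1)$ with $K>0$. Let $g_0$ be its density and $b>0$ its monopoly price, so that $p:=\Pr(s>b)=b\,g_0(b)$. Partition the line into $I_0=(-\infty,b]$ and $I_\ell=(\ell b,(\ell+1)b]$ for $\ell\ge1$. Draw $\ell$ with probability $\Pr(s\in I_\ell)$. Then draw the $n$ values independently from the law of $s$ conditioned on $I_\ell$.

Every marginal is $\N(-K,1)$. The joint density is a product on each cube $I_\ell^n$ and vanishes elsewhere. The affiliation inequality holds with equality for two points in one cube. It also holds with equality for points in different cubes, since these are ordered coordinatewise. In all other cases its right side is zero.

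IPV-Myerson sells only when $\ell\ge1$, and then charges at most $\max_is_i\le2s_1$. Theorem~\ref{thm:cap} for one bidder gives $\E s^+\le e\,bp$, so $\Rev\le2e\,bp$.

Now post the price $b/2$. Since $g_0$ decreases on $(0,\infty)$, we have $p':=\Pr(b/2<s\le b)\ge p/2$. The slot sells with probability at least
\[
(1-p)\Bigl[1-\Bigl(1-\frac{p'}{1-p}\Bigr)^n\Bigr]=(1-o(1))\,np'
\]
as $K\to\infty$ with $n$ fixed. Thus $\OPT\ge(1-o(1))\,nbp/4$ and $\OPT/\Rev\ge(1-o(1))\,n/(8e)$. Since $8e<22$, a large $K$ suffices. \qed

\paragraph{Proof of Proposition~\ref{prop:teams}.}
Take $N\ge2$ teams of $m$ bidders. Member $i$ of team $t$ has value $s_i=(\Theta_t+\zeta_i)/\sqrt2$, where all $\Theta_t$ and $\zeta_i$ are independent standard normals. The precision matrix is block diagonal with blocks $2(I-\1\1^\top/(m+1))$, so it is an M-matrix. Let $r>0$ be the monopoly price of $\N(0,1)$.

IPV-Myerson picks the team with the largest total $Y_t=\sum_{i\in t}y_i^+$ and serves its members whose values exceed $r$. Let $\Delta$ be the gap between the two largest totals. Fix $N$ and let $m\to\infty$. Almost surely, $Y_t/m\to\E[y_i^+\mid\Theta_t]$, a strictly increasing function of $\Theta_t$. The $\Theta_t$ are distinct, so $\Delta\to\infty$ almost surely.

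A winner with $y_i<\Delta$ would still win at any bid above $r$, so it pays $r$. Any other winner pays at most its value. By symmetry and dominated convergence,
\[
\Rev/m\le r+N\,\E[s_1^+;\,y_1\ge\Delta]\longrightarrow r .
\]

Now fix a price $P>0$. Pick the team with the most bids above $P$, breaking ties by index, and serve those bidders at price $P$. This is truthful, since a bid matters only through whether it exceeds $P$. As $m\to\infty$, the revenue divided by $m$ tends to $P\,\E\,\Phi(\max_t\Theta_t-\sqrt2P)$, which tends to $P$ as $N\to\infty$. The supremum of $\OPT/\Rev$ is therefore at least $P/r$ for every $P$. \qed

\end{document}
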